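# When an Aggregate Screens Off: Non-Gaussian Shocks and Additive, Asymptotically Linear Responses

Claude

*Autonomous unpublished manuscript*

An aggregate variable that screens off its cause from its effect looks like a proper intermediate cause. We ask whether its manipulations must then be unambiguous. We consider a sum of finitely many hidden determinants, which depend linearly and positively on one observed cause with an everywhere positive density and receive independent non-Gaussian shocks. They contribute additively to an effect, through responses that approach straight lines sufficiently fast at infinity. Under a mild condition on the noise in the effect, screening off holds if and only if manipulations are unambiguous or the model belongs to one explicit family. In that family, the responses are translates of one another and the shocks are interlaced discrete Gaussians, possibly blurred. Neither faithfulness nor any smoothness or moment condition on the shocks is assumed.

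**1. The Problem of Screening Off.** A variable obtained by adding up other variables need not have a causal effect of its own. In the example of Spirtes and Scheines (2004), total cholesterol (TC) is the sum of low-density and high-density lipoproteins (LDL and HDL), which act differently on heart disease (HD). An instruction to set TC to some level does not say how the total is to be divided, and so it does not fix the risk of HD. Such a manipulation is called *ambiguous*.

Ambiguity is a fact about the determinants of the aggregate, and these are often unobserved. Casini, Moneta, and Capasso (2021) propose to diagnose it probabilistically. They tie ill-definedness to a failure of screening off, and they suggest that non-Gaussian independent shocks can reveal it. Their proposition 1 says that, except for special parameters, an aggregate does not screen off the ancestors of its determinants from their descendants. When it does, they count the aggregate as well-defined, on the ground that its manipulation is not ambiguous (n. 3).

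This last inference is the one that would let data justify a choice of variables. Suppose that diet is found to be independent of HD given TC. May we conclude that only the total matters, even under treatments that divide it in new ways?

We answer this question for a nonparametric class of models with any finite number of determinants. The determinants depend linearly and positively on an observed cause with an everywhere positive density, and their shocks are independent and non-Gaussian. Their contributions to the effect are additive and have linear asymptotes, and the noise in the effect can be deconvolved. Within this class, the inference is valid with exactly one family of exceptions. Section 2 reviews what is known, section 3 states the assumptions precisely, and section 4 gives the results. Proofs are in the appendix.

**2. Causal Search with Aggregates.** Let $A$ be a cause of the determinants, $X$ their sum, and $Y$ their effect. Given the temporal order, a constraint-based method accepts the chain $A\to X\to Y$, with no edge from $A$ to $Y$, when it finds $A\perp\!\!\!\perp Y\mid X$ (Spirtes, Glymour, and Scheines 2000). Misleading independencies are usually set aside by assuming faithfulness. That does not help here. If $X$ acts only through its determinants, it does not block the paths from $A$ to $Y$ in the underlying graph. Screening off is then unfaithful to that graph even when manipulations are perfectly unambiguous. We need to know *which* exceptional models produce it.

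Two routes to screening off are classical. First, all determinants may have linear effects with a common slope, as in Gorman's (1953) condition for exact aggregation. Then only the total matters. Second, $X$ may be a sufficient statistic for $A$. Then $X$ screens off $A$ from every effect of the determinants, however heterogeneous their roles. For independent variables shifted by a common parameter, sufficiency of the sum requires Gaussian shocks (Koopman 1936; Kelker and Matthes 1970). This does not settle our question, because sufficiency concerns the entire vector of determinants, whereas we observe a single effect.

For linear effects, the question is settled by the following result (Kagan, Linnik, and Rao 1973, chap. 3):

> **Darmois–Skitovich theorem** If $S_1,\dots,S_n$ are independent and $\sum a_jS_j\perp\!\!\!\perp\sum b_jS_j$, then every $S_j$ with $a_jb_j\ne0$ is Gaussian or constant.

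Tsao et al. (2026) also work in the linear setting, and determine when an instrumental variable estimand agrees with the effect of a manipulation of the aggregate.

The closest nonlinear results that we know of are by Fan, Gong, and Zhang (2024), for sums over time, and Luo, Sun, and Zhang (2026), for sums over cells. Their models differ from ours in that each unit has its own cause. Fan et al. express the survival of conditional independence as an integral equation in the conditional densities and show that partial linearity suffices. Luo et al. give a covariance criterion and observe that nonlinear mechanisms generally violate it. Such criteria leave an equation to be solved. We find all the solutions of the corresponding equation for the models defined next.

**3. A Nonlinear Aggregation Framework.** Our models are augmented structural causal models in the sense of Casini et al., with one deterministic assignment.

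> **Aggregation model** An aggregation model with $n\ge2$ determinants consists of the assignments
> $$D_j:=c_jA+S_j\quad(j=1,\dots,n),\qquad X:=\sum_{j=1}^nD_j,\qquad Y:=g_0(X)+\sum_{j=1}^ng_j(D_j)+S_Y,$$
> where $A,S_1,\dots,S_n,S_Y$ are independent real random variables, $g_0,\dots,g_n$ are Borel functions, and:
>
> i) $A$ has an everywhere positive density, and the *loadings* $c_j$ are positive;
>
> ii) none of the *shocks* $S_1,\dots,S_n$ is Gaussian or constant;
>
> iii) each *response* $g_j$, $j\ge1$, is bounded on bounded sets and satisfies $g_j(x)=\alpha_j^\pm+\beta_j^\pm x+o(1/|x|)$ as $x\to\pm\infty$, for some constants $\alpha_j^\pm,\beta_j^\pm$;
>
> iv) the characteristic function of $S_Y$ vanishes on no interval.

Only $A$, $X$, and $Y$ are observed. In the example, they are diet, TC, and HD. The shocks may be discrete or heavy tailed, and their laws may differ. Condition iii admits linear functions, thresholds, logistic and probit curves, and natural splines. The responses need not be monotone, and they may cancel one another on average. The term $g_0$ allows the total to have an arbitrary effect of its own. Weighted sums with positive weights are covered by rescaling the determinants.

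> **Unambiguous aggregate** $X$ is *unambiguous* for $Y$ if $\sum_jg_j(d_j)$ agrees, for Lebesgue-almost every $(d_1,\dots,d_n)$, with a function of $\sum_jd_j$.

That is, the law of $Y$ under an intervention on the determinants depends only on the total that it sets. Differentiating in the sense of distributions shows that this holds if and only if $g_j(x)=\alpha_j+\beta x$ almost everywhere (a.e.), with one slope $\beta$ for all $j$.

To describe the exceptions, we need a family of probability laws.

> **Comb** For $\theta\in\mathbb R$, $\rho>0$, and $\sigma^2\ge0$, $\mathrm{Comb}(\theta,\rho,\sigma^2)$ is the law of $N+\Gamma$. Here $N$ takes each value $t\in\theta+\mathbb Z$ with probability proportional to $e^{-t^2/(2\rho)}$, and $\Gamma$ is an independent centered Gaussian of variance $\sigma^2$.

A comb has equally spaced teeth under a Gaussian envelope. It is never Gaussian, although it has a positive analytic density when $\sigma>0$.

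> **Interlaced model** An aggregation model is *interlaced* if its loadings are all equal and, after relabeling, there are constants $b>0$, $\theta,\rho,\sigma^2,\mu_j,\alpha_j$ and a function $g$ such that, for every $j$,
> $$\frac{S_j-\mu_j}{b}\sim\mathrm{Comb}\Big(\theta+\frac jn,\rho,\sigma^2\Big),\qquad g_j(x)=\alpha_j+g(x-\mu_j)\ \text{ a.e.}$$

For instance, with two determinants, the two combs have the same envelope, and the teeth of one fall halfway between those of the other.

**4. Identification.** We first show that non-Gaussianity alone does not make screening off a guarantee of unambiguity.

> **Proposition 1: Sufficient condition for screening off** In every interlaced model, $A\perp\!\!\!\perp Y\mid X$.

For instance, let diet act equally on LDL and HDL, and let their shocks be $\mathrm{Comb}(0,1,0.01)$ and $\mathrm{Comb}(1/2,1,0.01)$. Let both have the same logistic response $g$. Then TC screens off diet from HD exactly. Yet dividing a total $x$ evenly contributes $2g(x/2)$ to HD, whereas an uneven division contributes $g(x/2+t)+g(x/2-t)$, which is in general different.

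This is a third route to screening off. The total is not sufficient for the cause. But the information that it misses concerns only which determinant has which value, and a symmetric effect ignores that. The proof is elementary, and uses the rearrangement behind the classical addition formulas for theta functions (Whittaker and Watson 1927, chap. 21). Our main result is that aggregation models admit no further route.

> **Proposition 2: Necessary and sufficient condition for screening off** In an aggregation model (conditions i–iv), $A\perp\!\!\!\perp Y\mid X$ if and only if $X$ is unambiguous for $Y$ or the model is interlaced.

For instance, suppose that the response to LDL is strictly increasing and the response to HDL is strictly decreasing. Their graphs are not translates of one another, so diet and HD must be dependent given TC. Within conditions i–iv, no tuning of the shocks, and no addition of further determinants, can conceal this heterogeneity.

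Proposition 2 also corrects a criterion in the appendix of Casini et al. For two determinants that enter the aggregate alike, they state that screening off holds exactly when the determinants depend alike on the ancestor or act alike on the descendant. A model with equal loadings, identical logistic responses, and identically distributed Laplace shocks meets both conditions. It is ambiguous and not interlaced, so screening off fails.

Since interlaced models are so special, a little additional knowledge excludes them.

> **Proposition 3: Sufficient conditions for unambiguity** Consider an aggregation model in which $A\perp\!\!\!\perp Y\mid X$. Then $X$ is unambiguous for $Y$ if one of a–d holds: (a) two loadings differ; (b) two shocks have the same law up to translation; (c) some shock is bounded on one side, or satisfies $\mathrm Ee^{\varepsilon S_j^2}=\infty$ for all $\varepsilon>0$; (d) screening off also holds when each $S_j$ is replaced by $S_j+t_j$, for some vector $(t_j)$ not proportional to $(c_j)$.

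For instance, a single uniform, exponential, Laplace, or Student shock suffices. Condition d needs no further knowledge of the shocks. Suppose that a drug shifts LDL by a fixed nonzero amount and changes nothing else. If TC screens off diet from HD both among the treated and among the untreated, then TC is unambiguous. The size of the shift need not be known.

The proof of proposition 2 has three stages. Screening off first forces the shocks to have tails at least as light as a Gaussian's. Their moment generating functions are therefore entire, and non-Gaussianity gives them complex zeros. Next, the conditional mean and variance of the effect force these zeros onto a rectangular lattice, which identifies the shocks as combs. Finally, the probabilities of rare events force the loadings to agree, and the agreement of the responses follows.

**5. Conclusion.** Screening off has been proposed as the probabilistic mark of a well-defined variable. For the aggregation models of section 3, we determined exactly how far this proposal is right. An observed conditional independence among three variables establishes that manipulations of the aggregate are unambiguous, unless the model is interlaced. The number of determinants need not be known, and no shock need be recovered.

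The result concerns population distributions and gives no finite-sample guarantee. It also leaves open the cases of dependent shocks, nonlinear dependence on the cause, zero or opposite loadings, and interactions among determinants other than through their total.

Conditions ii and iii cannot simply be dropped, as two examples with $n=2$ and equal loadings show. If the shocks are Gaussian with equal variances, screening off holds for all responses. If the shocks are integer valued and the responses have period $1/2$, then $g_j(D_j)=g_j(X/2)$, so screening off holds however much the responses differ.

## Appendix

We use the following consequence of Hadamard's theorem (Boas 1954, chap. 2). If two entire functions of order at most 2 have the same zeros with the same multiplicities, their ratio is $e^P$ for a polynomial $P$ of degree at most 2. Throughout, $|H|$ is the Lebesgue measure of a set $H$, and $C$ is a constant that may change from line to line.

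*Preamble.* Rescale $A$ so that $\sum c_j=1$. Then $0<c_j<1$. Put
$$T=\sum_jS_j,\qquad W_j=\frac{S_j}{c_j}-T,\qquad\gamma_j(y)=g_j(c_jy),$$
$$G_u=\sum_j\gamma_j(u+W_j),\qquad V_a=G_{a+T}=\sum_j\gamma_j(a+S_j/c_j).$$
Thus $X=A+T$, $\sum c_jW_j=0$, and $\sum g_j(D_j)=G_X$.

Let $p_A$ be the density of $A$. Given $X=u$, we have $A=u-T$ and $Y=g_0(u)+G_u+S_Y$, and the law of the shocks is reweighted in proportion to $p_A(u-T)$. Reweighting by a positive function of $T$ changes neither null sets nor conditional laws given $T$. Hence $A\perp\!\!\!\perp Y\mid X$ if and only if $G_u+S_Y\perp\!\!\!\perp T$ for a.e. $u$. By condition iv, we may cancel the characteristic function of $S_Y$. So screening off is equivalent to
$$G_u\perp\!\!\!\perp T\quad\text{for a.e. }u.\tag{1}$$
By Fubini's theorem, (1) implies, for a.e. $a$ and whenever the expectations exist,
$$\mathrm E[\Psi(V_a)\mid T]=k(a+T),\qquad\text{where }k(u)=\mathrm E\Psi(G_u).\tag{2}$$

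The following changes affect neither screening off, nor unambiguity, nor interlacing: changing the common unit of measurement; translating a shock together with its response; adding affine functions with a common slope to the responses; and altering a response on a null set.

*Proof of Proposition 1.* We may take $b=1$ and $\mu_j=\alpha_j=0$. Then $G_u=\sum_jg(u/n+S_j-\bar S)$, where a bar denotes the average over $j$. This is a symmetric function of the deviations $S_j-\bar S$. Write $S_j=N_j+\Gamma_j$ as in the definition of a comb.

The map
$$(t_1,\dots,t_n)\mapsto(t_n+1/n,\ t_1+1/n,\ \dots,\ t_{n-1}+1/n)$$
is a bijection of the support of $(N_1,\dots,N_n)$. It raises the sum by 1 and permutes the deviations cyclically. The probability of a point is proportional to
$$e^{-n\bar t^{\,2}/(2\rho)}\,e^{-\sum(t_j-\bar t)^2/(2\rho)}.$$
Therefore, the conditional laws of $(N_j-\bar N)_j$ given the various values of $\bar N$ differ only by cyclic permutations of the coordinates. The vector $(\Gamma_j-\bar\Gamma)_j$ is exchangeable and independent of $(N_1,\dots,N_n,\bar\Gamma)$. So any symmetric function of $(S_j-\bar S)_j$ is independent of $(\bar N,\bar\Gamma)$, and hence of $T$. This gives (1). QED

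*Proof of Proposition 2.* If $X$ is unambiguous, then $G_u$ is almost surely constant for a.e. $u$, so (1) holds. Interlaced models are covered by proposition 1. For the converse, assume (1).

**Step 1: Normalization.** Let $\bar\beta=\sum c_j\beta_j^+$. As $u\to+\infty$, $G_u-\bar\beta u$ converges pointwise to $\sum(\beta_j^+-\bar\beta)S_j$ plus a constant. By (1), the limit is independent of $T$. The Darmois–Skitovich theorem gives $\beta_j^+=\bar\beta$ for all $j$. Likewise, the $\beta_j^-$ coincide. After subtracting the right-hand asymptotes, we have
$$\gamma_j(y)=(\alpha_j+\beta c_jy)\mathbf 1_{y<0}+o(1/|y|)\qquad(|y|\to\infty)\tag{3}$$
for some constants $\alpha_j,\beta$.

Call $j$ *active* if $\gamma_j$ is not zero a.e., and set the other $\gamma_j$ identically to zero. If no index is active, $X$ is unambiguous. So assume that some index is active. We must show that the model is interlaced.

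Put $\ell(u)=(\sum\alpha_j+\beta u)\mathbf 1_{u<0}$ and $W^*=\max_j|W_j|$. Since $\sum c_jW_j=0$, for every $\eta>0$ there is $R_\eta$ such that
$$|G_u-\ell(u)|\le\eta\ \text{ if }|u|>W^*+R_\eta,\qquad\text{and}\qquad\int|G_u-\ell(u)|^2du\le C(1+W^*)^3.\tag{4}$$

Each difference $G_u-G_{u'}$ is bounded. Define $h$, up to a constant, by $h(u)-h(u')=\mathrm E[G_u-G_{u'}]$. Once $G_u$ is known to be integrable, we take $h(u)=\mathrm EG_u$. The mean of a bounded difference is determined by the two marginal laws, being the integral of the difference of their distribution functions. So (1) gives $\mathrm E[G_u-G_{u'}\mid T]=h(u)-h(u')$ for $u,u'$ outside a null set.

We call the case *flat* if $h$ is affine a.e., and *curved* otherwise. The increment $h(u+1)-h(u)$ tends to $0$ at $+\infty$ and to $\beta$ at $-\infty$. In the flat case, therefore, $\beta=0$, $G_u$ is bounded, and $h$ is constant a.e. Taking limits at $\pm\infty$ gives $h=0$ a.e. and $\ell=0$. By (2), $\mathrm EV_a=0$ for a.e. $a$. Thus, in the flat case,
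$$\int\mathrm EG_u^2\,du=\int\operatorname{Var}V_a\,da=\frac12\sum_j\mathrm E\,\omega_j\Big(\frac{S_j-S_j'}{c_j}\Big)>0.\tag{5}$$
Here $S_j'$ is an independent copy of $S_j$, and $\omega_j(t)=\int(\gamma_j(y+t)-\gamma_j(y))^2dy$. The function $\omega_j$ is continuous, vanishes at 0, and is at most $C(1+|t|)$. If $j$ is active, it is positive for $t\neq0$, because a periodic function tending to 0 is zero.

**Step 2: The shocks have exponential tails.** We first find $p>0$ and $R$ such that, almost surely,
$$\Pr(\min_j|W_j|\le R\mid T)\ge p.\tag{6}$$
It suffices to exhibit a bounded function of $(W_j)_j$ that tends to 0 as $\min_j|W_j|\to\infty$ and whose conditional mean given $T$ is a nonzero constant. Write $\Delta_\delta f(u)=f(u+\delta)-2f(u)+f(u-\delta)$. In the curved case, there is $\delta\in(0,1]$ for which $\Delta_\delta h$ is not zero a.e., and we take $\Delta_\delta G_u$ for a suitable $u$. In the flat case, $\mathrm EG_u^2$ tends to 0 at infinity but is not zero a.e., and we take $G_u^2-G_{u'}^2$ for suitable $u,u'$.

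Let $F(x)=\Pr(T>x)$. If $T>x$ and $|W_j|\le R$, then $S_j>c_jx-R$ and $T-S_j>(1-c_j)x-R$. These two events are independent. Also, any partial sum $U$ of the shocks satisfies $\Pr(U>x)\le2F(x-C)$, as one sees by requiring $T-U$ to be at least its median. Hence (6) gives, with a larger $R$,
$$F(x)\le C\max_jF(c_jx-R)\,F((1-c_j)x-R).$$
Let $c=\min_jc_j$, so that $c\le c_j\le1-c$. With the same $C$, the function $f(x)=CF(x-R/c)$ satisfies
$$f(x)\le\max_jf(c_jx)f((1-c_j)x).$$
Choose $x_0>0$ with $f\le1/2$ on $[cx_0,\infty)$. The bound $f(x)\le2^{-x/x_0}$ holds on $[cx_0,x_0]$. The recursion carries it from $[cx_0,x_1]$ to $[cx_0,x_1/(1-c)]$ for any $x_1\ge x_0$, so it holds for all large $x$. The left tail is treated in the same way.

Put $\phi_j(s)=\mathrm Ee^{sS_j}$ and $\Phi=\prod_j\phi_j$, and let $J$ be the interval of real $s$ with $\Phi(s)<\infty$. For $s\in J$, let $\Pr_s$ be the *tilted* law with density $e^{sT}/\Phi(s)$. Under $\Pr_s$, the shocks remain independent, and conditional laws given $T$ are unchanged. Consequently, (1), (2), and (6) persist, as does (5) in the flat case, and $G_u$ keeps its law for a.e. $u$. Applying the tail bound under each $\Pr_s$ shows that $J$ is open.

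**Step 3: The tilted variances are bounded.** We first show that, for each $j$, the laws of $t=S_j'-S_j$ under $\Pr_s$ are tight, uniformly in $s\in J$. Here $S_j'$ is an independent copy under $\Pr_s$. A prime on any other quantity means that $S_j$ has been replaced by $S_j'$.

For $\eta>0$ and $\delta\in(0,1]$, define the random sets
$$\mathcal E=\{a:|a+T|>R,\ |V_a-\ell(a+T)|>\eta\},\qquad\mathcal F=\{a:|a+T|>R+1,\ |\Delta_\delta V_a|>4\eta\}.$$
The expected measure of $\mathcal E$ is
$$\varepsilon(R)=\int_{|u|>R}\Pr(|G_u-\ell(u)|>\eta)\,du$$
under every tilt. By (4) and $\mathrm EW^*<\infty$, it tends to 0 as $R\to\infty$. If $a\in\mathcal F$, then one of $a,a\pm\delta$ lies in $\mathcal E$. So $\mathrm E_s|\mathcal F|\le3\varepsilon(R)$.

Suppose that $j$ is active. Choose $\delta,\eta$ so that $\psi=\Delta_\delta\gamma_j$ exceeds $9\eta$ in modulus on a bounded set $H$ of positive measure. We have
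$$\Delta_\delta V_a-\Delta_\delta V_a'=\psi(a+S_j/c_j)-\psi(a+S_j'/c_j).$$
Since $\psi$ vanishes at infinity, for large $|t|$ this exceeds $8\eta$ in modulus on both $H-S_j/c_j$ and $H-S_j'/c_j$. These sets are translates of one another by $|t|/c_j$, whereas $-T$ and $-T'$ are only $|t|$ apart. As $c_j<1$, there is $R'$, depending on $R$ but not on $s$, such that for $|t|>R'$ one of the two sets lies farther than $R+1$ from both $-T$ and $-T'$. That set is contained in $\mathcal F\cup\mathcal F'$. Thus $\Pr_s(|t|>R')\le6\varepsilon(R)/|H|$.

Suppose that $j$ is inactive, so that $V'=V$. In the curved case, let $\mathcal S=\{a:|\Delta_\delta V_a|>4\eta\}$, with $\delta$ as in step 2. In the flat case, let $\mathcal S=\{a:|V_a|>\eta\}$. For small $\eta$, there is $\kappa>0$ with $\mathrm E_s|\mathcal S|\ge\kappa$ for all $s$. In the curved case this is because $\Delta_\delta G_u$ is uniformly bounded and has mean $\Delta_\delta h(u)$ under every tilt. In the flat case it follows from (5).

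If $|t|>2R+2$, every point is farther than $R+1$ from $-T$ or from $-T'$. So $\mathcal S$ is contained in $\mathcal F\cup\mathcal F'$ in the curved case and in $\mathcal E\cup\mathcal E'$ in the flat case. As $\mathcal S$ is independent of $t$, we get $\Pr_s(|t|>2R+2)\le6\varepsilon(R)/\kappa$. This proves tightness.

By symmetrization, there is now an $R>0$ such that $\Pr_s(|T-m|>R)\le0.1$ for every $s\in J$ and every median $m$ of $T$ under $\Pr_s$. Fix $s$ and $m$, and let $0<z\le1/(3R)$ with $s+z\in J$. Suppose that $\Pr_{s+z}(T>m+R)=1/2$. Then $m+R$ is a median under $\Pr_{s+z}$, so
$$\frac{\Pr_{s+z}(m+R<T\le m+2R)}{\Pr_{s+z}(|T-m|\le R)}\ge\frac{0.4}{0.5}.$$
Under $\Pr_s$, this ratio is at most $1/9$, and tilting multiplies it by at most $e^{3Rz}\le e$. This is a contradiction.

By continuity, $\Pr_{s+z}(T>m+R)<1/2$ for all such $z$. Hence $\mathrm E_se^{z(T-m)}\le2e^{zR}<3$. The same bound holds for $-1/(3R)\le z<0$. By Fatou's lemma, the open interval $J$ would contain any finite endpoint, so $J=\mathbb R$. The bound also yields
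$$(\log\phi_j)''(s)=\operatorname{Var}_sS_j\le\operatorname{Var}_sT\le C\qquad(s\in\mathbb R).\tag{7}$$

Thus each $\phi_j$ is entire of order at most 2. Its zero set $Z_j$ is nonempty, since otherwise $S_j$ would be Gaussian or constant by Hadamard's theorem. Each $Z_j$ avoids the real axis and is closed under conjugation. Write $Z=\bigcup_jZ_j$, $\Phi_j=\prod_{k\ne j}\phi_k$, $\zeta_j=\phi_j'/\phi_j$, and $\zeta=\sum_j\zeta_j$.

**Step 4: A functional equation.** Use the Fourier transform $\hat f(\xi)=\int f(a)e^{-i\xi a}da$. By (3) and (4), the transforms of $\gamma_j$ and $h$ are locally square integrable functions away from $\xi=0$. If one of them vanishes a.e. there, the original function is a polynomial tending to 0 at $+\infty$, and hence zero.

By (2), $\mathrm E[V_ae^{sT}]=\mathrm E[h(a+T)e^{sT}]$. Transforming in $a$ gives, for a.e. $\xi$ and all $s\in\mathbb C$,
$$\sum_j\hat\gamma_j(\xi)\,\phi_j(s+i\xi/c_j)\,\Phi_j(s)=\hat h(\xi)\,\Phi(s+i\xi).\tag{8}$$
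The null set can be chosen independently of $s$, by continuity in $s$. At a point $z\in Z_j$, only one term on the left survives:
$$\hat\gamma_j(\xi)\,\phi_j(z+i\xi/c_j)\,\Phi_j(z)=\hat h(\xi)\,\Phi(z+i\xi).\tag{9}$$

**Step 5: The flat case is impossible.** Assume the flat case. Take an active $j$ and $z\in Z_j$. Since $\hat h=0$, (9) gives $\Phi_j(z)=0$. So two of the $\phi_k$ share a zero. After tilting by its real part, we may assume that this zero is $i\tau$, with $\tau$ real. We will show that
$$\Phi(i\tau-\lambda)/\Phi(-\lambda)\to0\qquad(\lambda\to+\infty).\tag{10}$$

Let $\nu$ be the measure $e^{\lambda a}da\otimes\Pr$, and put $y_j=a+S_j/c_j$. Then
$$\nu(y_j\in H)=\phi_j(-\lambda/c_j)\int_He^{\lambda y}dy.\tag{11}$$
Let $\Omega$ be the maximum of $\phi_j(-\lambda/c_j)$ over active $j$. The left side of (5) is the same under every tilt, and $\omega_j(t)\le\varepsilon+C_\varepsilon t^2$ for every $\varepsilon>0$. So the sum of $\operatorname{Var}_sS_j$ over active $j$ is bounded below by a positive constant. Integrate twice and use Jensen's inequality $\phi_j(-\lambda/c_j)\ge\phi_j(-\lambda)^{1/c_j}$. This gives $\kappa>0$ such that $\Omega\ge e^{3\kappa\lambda^2}$ for large $\lambda$.

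Choose $\eta_0>0$ such that every active $\gamma_j$ exceeds $3\eta_0$ in modulus on a bounded set of positive measure. Choose $R$ with $\sum_j\sup_{y\ge R}|\gamma_j(y)|<\eta_0$. Let $B$ be the event that $y_j<R$ and $y_k<\kappa\lambda$ for some distinct active $j,k$. For $0<\varepsilon<1$, that pair of inequalities implies $(1-\varepsilon)y_j+\varepsilon y_k<(1-\varepsilon)R+\varepsilon\kappa\lambda$. This last event has $\nu$-measure
$$\lambda^{-1}e^{(1-\varepsilon)R\lambda+\varepsilon\kappa\lambda^2}\,\phi_j\Big(-\frac{(1-\varepsilon)\lambda}{c_j}\Big)\,\phi_k\Big(-\frac{\varepsilon\lambda}{c_k}\Big)\le\Omega^{1-\varepsilon}e^{(\varepsilon\kappa+C\varepsilon^2)\lambda^2+O(\lambda)},$$
by Jensen's inequality and (7). Fix $\varepsilon$ with $C\varepsilon\le\kappa$. Then
$$\nu(B)\le\Omega\,e^{-\varepsilon\kappa\lambda^2+O(\lambda)}.\tag{12}$$

By (3), the number $\delta=\lambda^{-2}+\sum_k\sup_{y\ge\kappa\lambda}|\gamma_k(y)|$ is $o(1/\lambda)$. For large $\lambda$, there are two possibilities outside $B$. Either all active $y_j$ are at least $R$, and then $\sum_j|\gamma_j(y_j)|<\eta_0$. Or exactly one of them is below $R$, and then $\sum_{k\neq j}|\gamma_k(y_k)|\le\delta$ for that $j$.

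Put $M(\eta)=\nu(|V_a|>\eta)$. From (11) and (12),
$$e^{-C\lambda}\Omega\le M(2\eta_0)\le M(\eta_0)\le e^{C\lambda}\Omega.$$
So $\log M$ decreases by $O(\lambda)$ over $[\eta_0,2\eta_0]$. This interval contains $\lfloor\eta_0/(2\delta)\rfloor$ nonoverlapping subintervals of length $2\delta$, and $\lambda\delta\to0$. The midpoint $\eta=\eta(\lambda)$ of one of them therefore satisfies $M(\eta-\delta)/M(\eta+\delta)\to1$.

Outside $B$, the functions $\mathbf 1\{|V_a|>\eta\}$ and $\sum_j\mathbf 1\{|\gamma_j(y_j)|>\eta\}$ can differ only where $\eta-\delta<|V_a|\le\eta+\delta$. Their distance in $L^1(\nu)$ is thus $o(M(\eta))$. Each summand of the second function involves only one shock. Its $\nu$-integral against $e^{i\tau T}$ is zero, because some other shock has $\phi_k(i\tau)=0$. For the first function, the substitution $u=a+T$ and (1) give
$$\int e^{i\tau T}\mathbf 1\{|V_a|>\eta\}\,d\nu=\Phi(i\tau-\lambda)\int e^{\lambda u}\Pr(|G_u|>\eta)\,du=M(\eta)\frac{\Phi(i\tau-\lambda)}{\Phi(-\lambda)}.$$
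This proves (10).

Now consider $f_\lambda(w)=\mathrm E_{-\lambda}\exp(w(T-\mathrm E_{-\lambda}T))$. By (7), $|f_\lambda(w)|\le e^{C|w|^2}$. For every real $x$, (10) gives
$$|f_\lambda(x+i\tau)|=f_\lambda(x)\,\frac{|\Phi(x-\lambda+i\tau)|}{\Phi(x-\lambda)}\to0.$$
By Montel's theorem, a subsequence converges to an entire function that vanishes on a line but equals 1 at the origin. This is impossible.

**Step 6: The zeros lie on equally spaced horizontal lines.** We are in the curved case, so $\hat h\ne0$ on a set $\Xi$ of positive measure. By (9), every index is active and the sets $Z_j$ are disjoint.

The zeros are also simple. Suppose that $z\in Z_j$ has multiplicity $m\ge2$. Then the terms of (8) with index other than $j$ vanish to second order at $z$. Differentiate (8) there and divide by (9). This gives
$$\zeta_j(z+w/c_j)+\Phi_j'(z)/\Phi_j(z)=\zeta(z+w)$$
for a.e. $w\in i\Xi$, and hence identically in $w$. Comparing residues at $w=0$ gives $mc_j=m$, which is false.

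For $z\in Z_j$, consider the meromorphic function
$$b_j(w)=\frac{\Phi(z+c_jw)}{\Phi_j(z)\,\phi_j(z+w)}.$$
By (9), $b_j(i\xi/c_j)=\hat\gamma_j(\xi)/\hat h(\xi)$ a.e. on $\Xi$. So $b_j$ does not depend on the choice of $z\in Z_j$. This has two consequences.

(A) If $z$ and $z+w$ lie in $Z_j$ but $z+c_jw\notin Z$, then $b_j$ has a pole at $w$. Hence $Z_j+w\subseteq Z_j$.

(B) If $Z_j+d=Z_j$, then comparing $z$ with $z+d$ gives
$$\frac{\Phi(z+d+c_jw)}{\Phi(z+c_jw)}=\text{const}\cdot\frac{\phi_j(z+d+w)}{\phi_j(z+w)}.\tag{13}$$
The right side has no zeros or poles. Hence $Z+d=Z$.

Take a vertical line that meets $Z$. Let $z=x+i\tau$ be its lowest zero above the real axis, say $z\in Z_j$. The point $z+c_j(\bar z-z)$ lies strictly between $z$ and $\bar z$, so it is not in $Z$. By (A) and conjugation, $2i\tau$ is a period of $Z_j$. By (B), it is a period of $Z$. Thus every other vertical line meeting $Z$ has a zero at a height in $(0,\tau]$. Since the first line was arbitrary, $\tau$ is the same for all of them.

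Change the unit of measurement so that $\tau=\pi$. Then
$$Z_j=\Lambda_j+i\pi(2\mathbb Z+1)$$
for disjoint, nonempty, discrete sets $\Lambda_j\subset\mathbb R$. Given $x,x'\in\Lambda_j$, apply (A) with $z=x+i\pi$ and $w=x'-x+2\pi i$. The height of $z+c_jw$ is strictly between $\pi$ and $3\pi$, so $\Lambda_j+(x'-x)\subseteq\Lambda_j$. Therefore, each $\Lambda_j$ is a single point or a two-sided arithmetic progression. By (B), their union $\Lambda$ is either finite, with at least two points, or periodic.

**Step 7: The set $\Lambda$ is an arithmetic progression.** By Hadamard's theorem, $\phi_k=e^{P_k}\Theta_k$, where $P_k$ is a real polynomial of degree at most 2 and
$$\Theta_k(s)=\prod_{x'\in\Lambda_k,\ x'\ge0}(1+e^{s-x'})\prod_{x'\in\Lambda_k,\ x'<0}(1+e^{x'-s}).$$

Fix $x\in\Lambda_j$ and put $z=x+i\pi$. By (1), the random variable $\int(G_u-h(u))^2du$ has a constant conditional mean given $T$. Its expectation against $e^{zT}$ is therefore zero. Put $\hat G(\xi)=\sum_k\hat\gamma_k(\xi)e^{i\xi W_k}$. Plancherel's and Fubini's theorems, justified by (4) and (7), give
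$$\int\mathrm E\big[|\hat G(\xi)-\hat h(\xi)|^2e^{zT}\big]\,d\xi=0.\tag{14}$$
Equation (8) says that $\mathrm E[\hat G(\xi)e^{sT}]=\hat h(\xi)\Phi(s)$, and $\overline{\hat G(\xi)}=\hat G(-\xi)$. Since $\Phi(z)=0$, the integrand in (14) equals $\mathrm E[\hat G(\xi)\hat G(-\xi)e^{zT}]$.

Expand this product. The factors $e^{\pm i\xi T}$ cancel. Every term that does not depend on $S_j$, including the term that pairs $j$ with itself, contributes zero, because $\phi_j(z)=0$. What remains is $r(\xi)q(-\xi)+r(-\xi)q(\xi)$, where
$$r(\xi)=\hat\gamma_j(\xi)\phi_j(z+i\xi/c_j),\qquad q(\xi)=\sum_{k\ne j}\hat\gamma_k(\xi)\,\mathrm E\big[e^{i\xi S_k/c_k}e^{z(T-S_j)}\big].$$
Differentiating (8) at $s=z$ and using (9), we find
$$q(\xi)=\frac{\Phi_j(z)}{\phi_j'(z)}\,r(\xi)\Big[\zeta(z+i\xi)-\zeta_j(z+i\xi/c_j)-\sum_{k\ne j}\zeta_k(z)\Big].$$

The set $Z_j$ is symmetric about $z$. Apply Hadamard's theorem to $\phi_j(z+w)/\phi_j(z-w)$. Its logarithmic derivative $\zeta_j(z+w)+\zeta_j(z-w)$ is an even polynomial of degree at most 1, and hence constant. The terms in $\zeta_j$ therefore cancel, and the integrand in (14) is
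$$\frac{\Phi_j(z)}{\phi_j'(z)}\,r(\xi)r(-\xi)\sum_{k\ne j}\big[\zeta_k(z+i\xi)+\zeta_k(z-i\xi)-2\zeta_k(z)\big].$$

The polynomials $P_k$ contribute nothing to this sum. A factor $1+e^{\pm(s-x')}$ has logarithmic derivative $\pm\frac12+\frac12\tanh\frac{s-x'}2$. With $d=x-x'$, it contributes
$$\frac{\sinh d}{\cosh d-\cos\xi}-\frac{\sinh d}{\cosh d-1}=-f_\xi(d),\qquad f_\xi(d):=\frac{(1-\cos\xi)\coth(d/2)}{\cosh d-\cos\xi}.$$
The function $f_\xi$ is odd and decays exponentially. For $\xi\notin2\pi\mathbb Z$, it is positive and strictly decreasing on $(0,\infty)$.

Next, $\Theta=\prod_k\Theta_k$ is real on the real axis and has period $2\pi i$, so $\Theta(z-i\xi)=\overline{\Theta(z+i\xi)}$. By (9), $r(\xi)r(-\xi)$ is thus a nonzero constant times
$$\chi(\xi)=|\hat h(\xi)|^2\,|\Theta(z+i\xi)|^2\exp\Big(-\xi^2\sum_kP_k''\Big).$$
This weight is nonnegative, and positive a.e. on $\Xi$. The terms $f_\xi(x-x')$ with $x'\in\Lambda_j\setminus\{x\}$ sum to zero by symmetry, so we may include them. Equation (14) becomes
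$$\int\chi(\xi)\sum_{x'\in\Lambda\setminus\{x\}}f_\xi(x-x')\,d\xi=0.\tag{15}$$

If $\Lambda$ were finite, its largest point would violate (15). So $\Lambda$ is periodic. List its points in increasing order as $x_l$, $l\in\mathbb Z$, and let $L$ be their mean spacing. The sequence $x_l-lL$ is periodic. Choose $l$ at which it is smallest. For every $p\ge1$,
$$x_{l+p}-x_l\ge pL\ge x_l-x_{l-p}.$$
At $x=x_l$, the sum in (15) is $\sum_{p\ge1}[f_\xi(x_l-x_{l-p})-f_\xi(x_{l+p}-x_l)]$. It is positive for a.e. $\xi$ unless all these inequalities are equalities. Hence $\Lambda=x_l+L\mathbb Z$.

Removing from $\Lambda$ those $\Lambda_j$ that are progressions leaves a set that is both finite and periodic, and hence empty. So every $\Lambda_j$ is a progression with step $m_jL$, for an integer $m_j$. Counting densities gives $\sum_j1/m_j=1$.

**Step 8: The shocks are combs.** The moment generating function of $\mathrm{Comb}(\theta,\rho,\sigma^2)$ is
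$$\vartheta(s)=Ce^{\sigma^2s^2/2}\sum_{t\in\theta+\mathbb Z}e^{st-t^2/(2\rho)}.$$
By Jacobi's product formula (Whittaker and Watson 1927, chap. 21), its zeros are simple and form the set
$$\rho^{-1}\big(\theta+\tfrac12+\mathbb Z\big)+i\pi(2\mathbb Z+1).\tag{16}$$
The series shows that $\vartheta(s)e^{-(\sigma^2+\rho)s^2/2}$ has period $1/\rho$ and that $\vartheta(s)e^{-\sigma^2s^2/2-\theta s}$ has period $2\pi i$.

Put $\rho_j=1/(m_jL)$, and choose $\theta_j$ so that (16) equals $Z_j$. By Hadamard's theorem, $\phi_j$ is $e^{\mu_js+\sigma_j^2s^2/2}$ times the moment generating function of $\mathrm{Comb}(\theta_j,\rho_j,0)$, for some real numbers $\mu_j$ and $\sigma_j^2$. Since $e^{-2\pi^2\sigma_j^2}=|\phi_j(2\pi i)|\le1$, we have $\sigma_j^2\ge0$. After translating the shocks, $S_j\sim\mathrm{Comb}(\theta_j,\rho_j,\sigma_j^2)$.

Take logarithmic derivatives in (13), first with $d=2\pi i$ and then with a common real period $d$ of all the $\Lambda_k$. We obtain
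$$\sigma_j^2=c_j\sum_k\sigma_k^2,\qquad\sigma_j^2+\rho_j=c_jv,\qquad\text{where }v=\sum_k(\sigma_k^2+\rho_k).$$
As $\sum_k\rho_k=1/L$, it follows that $c_j=1/m_j$. Moreover,
$$\log\phi_j(s)=\frac{vs^2}{2m_j}+O(1)\qquad(s\in\mathbb R).\tag{17}$$

**Step 9: The loadings and the responses agree.** Relabel so that $m=m_1$ is the smallest of the $m_j$. Form a comparison model, marked by tildes, with $m$ determinants and loadings $1/m$. Its shocks are $\mathrm{Comb}(\theta_1+l/m,\rho_1,\sigma_1^2)$ for $l=0,\dots,m-1$, and each of its responses is $g_1$. It is interlaced, so it satisfies (1). Its first determinant has the same shock law and response as ours.

By (16), $\tilde\Phi$ and $\Phi$ have the same zeros. They also have the same modulus at $2\pi i$, because $m\sigma_1^2=\sum_k\sigma_k^2$. By Hadamard's theorem, $\tilde T$ and $T$ have the same law up to translation. Translate the second comparison shock, together with its response, so that these laws coincide.

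Put $k_p(u)=\mathrm EG_u^p$ and $\tilde k_p(u)=\mathrm E\tilde G_u^p$. We show by induction on $p\ge1$ that they agree a.e. Suppose that they agree at all lower orders, and put $f=k_p-\tilde k_p$. By (2), for a.e. $a$, the $p$th cumulants of $V_a$ and $\tilde V_a$ under the tilt $s$ differ by
$$\mathrm E[f(a+T)e^{sT}]/\Phi(s).$$
Cumulants add over independent summands. The cumulant of each summand extends meromorphically in $s$, with poles only at the zeros belonging to its own shock. The first summands of the two models cancel. So the displayed function has no pole at a point $z\in Z_1$, and $\mathrm E[f(a+T)e^{zT}]=0$ for a.e. $a$.

The function $f$ has polynomial growth. Hence $\hat f(\xi)\Phi(z+i\xi)=0$ in the sense of distributions. On the real line, $\Phi(z+i\xi)/(e^{i\xi}-1)$ is smooth and nowhere zero. So $(e^{i\xi}-1)\hat f=0$, that is, $f$ has period 1 a.e. But $f(u)\to0$ as $u\to+\infty$, by dominated convergence. Thus $f=0$ a.e., which completes the induction.

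For a.e. $a$, the variables $V_a$ and $\tilde V_a$ now have the same moments. Their moment generating functions are finite, so they have the same law.

Fix $j$, and choose $\eta>0$ such that $|\gamma_j|>2\eta$ on a bounded set of positive measure. For large $a$, the other summands of $V_a$ total at most $\eta$ in modulus with probability at least $1/2$. By (11) and (17), as $\lambda\to+\infty$,
$$\int e^{\lambda a}\Pr(|V_a|>\eta)\,da\ge\exp\big(m_jv\lambda^2/2-O(\lambda)\big).$$
On the other hand, $|\tilde V_a|>\eta$ requires some $a+m\tilde S_l$ to lie below a fixed constant. The same formulas, applied to the comparison model, give
$$\int e^{\lambda a}\Pr(|\tilde V_a|>\eta)\,da\le\exp\big(mv\lambda^2/2+O(\lambda)\big).$$
The two integrals are equal, so $m_j\le m$. Hence all $m_j$ equal $n$. The loadings are therefore equal, and so are the $\rho_j$ and the $\sigma_j^2$. The $\Lambda_j$ are the $n$ subprogressions of $\Lambda$ with step $nL$. After relabeling, (16) gives $\theta_j\equiv\theta+j/n$ modulo 1, for some $\theta$.

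Finally, keep these shocks and replace every response by $g_1$. By proposition 1, the resulting model satisfies (1), and hence (9), with some function $h^*$ in place of $h$. Comparing the two versions of (9) for $j=1$ gives $\hat h^*=\hat h$. Comparing them for any other $j$ gives $\hat\gamma_j=\hat\gamma_1$ a.e. Since both functions tend to 0 at $+\infty$, $\gamma_j=\gamma_1$ a.e. The model is interlaced. QED

*Proof of Proposition 3.* Suppose that $X$ is not unambiguous. By proposition 2, the model is interlaced. This contradicts a by definition. It contradicts b because translation preserves the zeros of a moment generating function, whereas the $Z_j$ are nonempty and disjoint. It contradicts c because a comb is unbounded on both sides and has $\mathrm Ee^{\varepsilon S_j^2}<\infty$ for small $\varepsilon$.

As for d, shifting the shocks is equivalent to keeping them and replacing $\gamma_j$ by $\gamma_j(\cdot+t_j/c_j)$. By (9), wherever $\hat\gamma_1\neq0$, the ratio $\hat\gamma_j/\hat\gamma_1$ is determined a.e. by the shocks and the loadings. If both models screen off, then $\exp(i\xi(t_j/c_j-t_1/c_1))=1$ on a set of positive measure. So $t_j/c_j=t_1/c_1$ for all $j$, contradicting d. QED
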